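# Tight Complexity of Nonconvex-Concave Minimax Problems under One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-free alternating gradient projection algorithms of Yang, Zhang and Xu estimate four constants by backtracking. None of these constants bounds the negative curvature in the minimization variable, whereas the known optimal minimax algorithms rely on such a bound. We determine the complexity of finding an $\varepsilon$-stationary pair when only the four tested constants are controlled. Its leading term is $\Theta(\varepsilon^{-7/2})$ for nonconvex-concave problems and $\Theta(\kappa^{3/2}\varepsilon^{-2})$ for nonconvex-strongly concave problems with condition number $\kappa$. Under the usual smoothness assumption the rates are $\Theta(\varepsilon^{-5/2})$ and $\Theta(\kappa^{1/2}\varepsilon^{-2})$. The lower bounds hold for all randomized algorithms. Both are attained by one completely parameter-free, restarted single-loop algorithm. We also obtain the sharp transition between the two regimes, and show that the extra cost disappears for nonconvex-linear problems when Jacobian-vector products are available.

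## 1 Introduction

This paper concerns the minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y).\tag{P}$$

Here $\mathcal X$ and $\mathcal Y$ are compact convex subsets of Euclidean spaces with nonempty interior. The function $f$ is continuously differentiable near $\mathcal X\times\mathcal Y$ and concave in $y$. Such problems arise in robust learning and constrained optimization. The goal is a pair $(x,y)$ at which the projected gradients of both players are small.

Suppose first that $\nabla f$ is $L$-Lipschitz. For nonconvex-strongly concave problems with modulus $\mu$ and $\kappa=L/\mu$, Lin et al. [3] obtained the complexity $\tilde{\mathcal O}(\sqrt\kappa\,\varepsilon^{-2})$. Lower bounds of this order for stationarity of the value function were proved in [5, 6]. For nonconvex-concave problems, the alternating gradient projection (AGP) algorithm [2] needs $\mathcal O(\varepsilon^{-4})$ gradient calls. The multi-step method of [4] needs $\tilde{\mathcal O}(\varepsilon^{-7/2})$, and proximal point methods [3, 7] need $\tilde{\mathcal O}(\varepsilon^{-5/2})$. The optimal rates for stationary pairs are now known to be $\Theta(\varepsilon^{-5/2})$ [8, 9] and $\Theta(\sqrt\kappa\,\varepsilon^{-2})$ [9].

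Yang, Zhang and Xu [1] proposed three parameter-free versions of AGP, called PF-AGP. Their line search tests the descent inequality in $x$, the Lipschitz continuity of $\nabla_yf$ in each variable, and strong concavity. Ke et al. [10] later reached $\mathcal O(\varepsilon^{-5/2})$ with a parameter-free proximal point method.

These two approaches use different information. The descent test of [1] measures only the *upper* curvature of $f(\cdot,y)$, and it never fails when $f$ is concave in $x$. The faster methods make $f(\cdot,y)$ convex by adding a quadratic, so they need the *lower* curvature. In minimization, the $\mathcal O(\varepsilon^{-2})$ bound for gradient descent does not involve the lower curvature at all. This suggests a question:

*What is the best possible complexity in terms of the four constants that the line search measures?*

### 1.1 Contributions

We call the class defined by the four tested inequalities *one-sided smooth* (Assumption 1). Table 1 summarizes the results. In it, $D$ bounds the diameter of $\mathcal Y$ and $\Delta$ bounds the initial gap of the value function.

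| Problems | Lipschitz gradient [8, 9] | PF-AGP [1] | One-sided smooth (this paper) |
|---|---|---|---|
| Strongly concave | $\Theta(L\kappa^{1/2}\Delta\varepsilon^{-2})$ | $\mathcal O(L^2\kappa^3\varepsilon^{-2})$ | $\Theta(L\kappa^{3/2}\Delta\varepsilon^{-2})$ |
| Concave | $\Theta(L^{3/2}D^{1/2}\Delta\varepsilon^{-5/2})$ | $\mathcal O(\log^2(L)L^4\varepsilon^{-4})$ | $\Theta(L^{5/2}D^{3/2}\Delta\varepsilon^{-7/2})$ |
| Linear | $\mathcal O(\varepsilon^{-5/2})$ | $\mathcal O(L^3\varepsilon^{-3})$ | $\mathcal O(L^2D\Delta\varepsilon^{-3})$; $\tilde{\mathcal O}(\varepsilon^{-5/2})$ with Jacobian-vector products |

*Table 1: Leading terms of the oracle complexity.*

The main result is the lower bound (Theorem 2). It applies to randomized algorithms that know the feasible sets, and its instances are concave in both variables. To our knowledge, the best previous lower bounds for this class were those inherited from [8, 9].

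The matching algorithm (Theorem 1) knows no problem constant and is not told which row of the table applies. The exponent $7/2$ first appeared as an upper bound in [4], with logarithmic factors and known constants. Our results show that it is the optimal exponent for the one-sided class.

If the negative curvature is bounded by $\rho\ge L$, the complexity is

$$\Theta\big(\min\{\rho,L\bar\kappa\}\sqrt{\bar\kappa}\,\Delta\varepsilon^{-2}\big),\qquad \bar\kappa=\min\{L/\mu,\ LD/\varepsilon\}$$

(Corollary 1). Thus the cost grows linearly in $\rho$ until $\rho$ reaches $L\bar\kappa$, and then stops growing.

### 1.2 Organization

Section 2 presents and analyzes the algorithm. Section 3 proves the lower bound. Section 4 treats nonconvex-linear problems, and Section 5 concludes.

**Notation.** Norms are Euclidean, $\mathcal P$ denotes projection, and $N_{\mathcal Y}$ is the normal cone. We write $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, except in informal rates that display only $\varepsilon$ and $\kappa$. The symbol $\tilde{\mathcal O}$ also hides logarithms of the parameters, including $\max\|\nabla_yf\|/\varepsilon$.

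A vector $r$ is a *residual* of a concave function $h$ at $p\in\mathcal Y$ if $\nabla h(p)-r\in N_{\mathcal Y}(p)$. We use three elementary facts.

- **(R1)** If $p=\mathcal P_{\mathcal Y}(y+u/\gamma)$, then $\nabla h(p)-u+\gamma(p-y)$ is a residual at $p$.
- **(R2)** For every $\gamma>0$, $\gamma\|p-\mathcal P_{\mathcal Y}(p+\nabla h(p)/\gamma)\|\le\|r\|$.
- **(R3)** If $h$ is $\mu$-strongly concave, then $\max_{\mathcal Y}h-h(p)\le\min\{D\|r\|,\|r\|^2/(2\mu)\}$. The second entry is omitted when $\mu=0$.

## 2 A completely parameter-free single-loop algorithm

The algorithm alternates a normalized projected descent step with one step of Nesterov's method [16]. For a concave function $h$ and parameters $\nu>0$ and $\theta\in(0,1]$, the latter step maps $(y,v)\in\mathcal Y^2$ to $(y^+,v^+)$, where

$$\bar y=\frac{y+\theta v}{1+\theta},\qquad v^+=\mathcal P_{\mathcal Y}\Big((1-\theta)v+\theta\bar y+\frac\theta\nu\nabla h(\bar y)\Big),\qquad y^+=(1-\theta)y+\theta v^+.\tag{1}$$

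Tentative parameters are kept for as long as they deliver the decrease they promise. Momentum in the ascent step was studied in [14], and a list of tentative parameters ordered by cost is used in [10]. The inputs $\varepsilon$ and $\beta_0$ only specify the desired accuracy (Definition 1).

---

**Algorithm 1** (parameter-free accelerated AGP)

**Step 1.** Input a feasible pair $(\hat x,\hat y)=(x^{\rm in},y^{\rm in})$ and $\varepsilon,\beta_0>0$. List, in order of increasing $t$, all tuples
$$\beta=2^t\beta_0,\qquad \nu=2^{-i}\beta,\qquad\theta=2^{-j},\qquad c\in\{0,2\nu\},$$
where $t,i,j$ are nonnegative integers with $i+j\le2t$.

**Step 2.** Start a *trial* with the next tuple. Set $k=0$, $x_0=\hat x$, $y_0=v_0=\hat y$, and
$$h(x,y)=f(x,y)-\frac c2\|y-y_0\|^2,\quad \gamma=\frac\nu{\theta^2},\quad \delta=\frac{\varepsilon}{2\beta},\quad k_0=\Big\lceil\frac2\theta\log\Big(1+\frac{\beta\|\nabla_yf(x_0,y_0)\|}{\beta_0\varepsilon}\Big)\Big\rceil.$$

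**Step 3.**

(a) Compute
$$\begin{aligned}p_k&=\mathcal P_{\mathcal Y}\big(y_k+\nabla_yh(x_k,y_k)/\gamma\big),\\ r_k&=\nabla_yf(x_k,p_k)-\nabla_yh(x_k,y_k)+\gamma(p_k-y_k),\\ g_k&=\beta\big(x_k-\mathcal P_{\mathcal X}(x_k-\nabla_xf(x_k,p_k)/\beta)\big).\end{aligned}$$

(b) If $k<k_0$, set $x_{k+1}=x_k$ and go to (d). Otherwise test whether
$$\|r_k\|\le\frac\varepsilon2\quad\text{and}\quad f(x_k,p_k)\le f(x_{k_0},p_{k_0})+\frac{\varepsilon^2}\nu-\frac{(k-k_0)\varepsilon^2}{16\beta}.\tag{T}$$
If (T) fails, go to Step 2.

(c) Set $(\hat x,\hat y)=(x_k,p_k)$. If $\|g_k\|\le\varepsilon/2$, **stop** and output this pair. Otherwise set $x_{k+1}=x_k-\delta g_k/\|g_k\|$.

(d) Obtain $(y_{k+1},v_{k+1})$ by applying (1) to $h(x_{k+1},\cdot)$. Increase $k$ by one and repeat Step 3.

---

All iterates are feasible, because a step is taken in (c) only when $\delta<\|g_k\|/\beta$.

### 2.1 Complexity analysis

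The following assumption is the global form of the tests (C1)–(C4) of [1]. There, (A3) is tested in its cocoercive form.

**Assumption 1.** There are constants $L_{11},L_{12},L_{22},\mu\ge0$ such that, for all feasible arguments:

- **(A1)** $f(x',y)\le f(x,y)+\langle\nabla_xf(x,y),x'-x\rangle+\frac{L_{11}}2\|x'-x\|^2$;
- **(A2)** $\|\nabla_yf(x',y)-\nabla_yf(x,y)\|\le L_{12}\|x'-x\|$;
- **(A3)** $\|\nabla_yf(x,y')-\nabla_yf(x,y)\|\le L_{22}\|y'-y\|$;
- **(A4)** $f(x,\cdot)$ is $\mu$-strongly concave, where $\mu=0$ is allowed.

Moreover, $\operatorname{diam}\mathcal Y\le D$ and $\Phi(x^{\rm in})-\min_{\mathcal X}\Phi\le\Delta$.

By (A2),

$$y\mapsto f(x',y)-f(x,y)\quad\text{is }L_{12}\|x'-x\|\text{-Lipschitz}.\tag{2}$$

Letting $x'\to x$ at interior points, and then using continuity, shows that $\nabla_xf(x,\cdot)$ is $L_{12}$-Lipschitz. Throughout, we put

$$\bar\mu=\max\{\mu,\ \varepsilon/D\}.$$

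We use the stationarity gap of [1, 2] with fixed parameters.

**Definition 1.** Given $\beta_0,\gamma_0>0$, a feasible pair is *$\varepsilon$-stationary* if $\|\nabla G(x,y)\|\le\varepsilon$, where

$$\nabla G(x,y)=\begin{bmatrix}\beta_0\big(x-\mathcal P_{\mathcal X}(x-\nabla_xf(x,y)/\beta_0)\big)\\ \gamma_0\big(y-\mathcal P_{\mathcal Y}(y+\nabla_yf(x,y)/\gamma_0)\big)\end{bmatrix}.$$

It is standard that the norm of each component is nondecreasing in its parameter and is at most the corresponding normal-cone residual.

We first introduce an error measure that contracts under (1) and is stable when $x$ moves. Accelerated states are tracked across changing subproblems in a similar spirit in [8].

**Lemma 1.** *Let $h$ be $2\nu$-strongly concave on $\mathcal Y$ with $\gamma$-Lipschitz gradient, where $\gamma=\nu/\theta^2$. Let $y^*$ be its maximizer, and define*

$$E=\max_{z\in\mathcal Y}\Big\{h(z)-h(y)+\frac\nu2\|z-v\|^2\Big\},\qquad \omega=\omega_h(y,v)=\sqrt{2\nu E}.$$

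*(a) We have $\omega_h(y,y)\le\|\nabla h(y)\|$ and $\omega_h(y^+,v^+)\le(1-\theta/2)\omega$.*

*(b) The point $p=\mathcal P_{\mathcal Y}(y+\nabla h(y)/\gamma)$ satisfies*
$$h(y^*)-h(p)\le\frac{\omega^2}{2\nu},\qquad\|p-y^*\|\le\frac\omega\nu,\qquad\gamma\|p-y\|\le\frac\omega\theta.$$

*(c) If $\tilde h-h$ is $a$-Lipschitz, then $\omega_{\tilde h}(y,v)\le\omega+a$.*

*Proof.* (a) If $v=y$, strong concavity gives $E\le\max_u\{\langle\nabla h(y),u\rangle-\frac\nu2\|u\|^2\}$. This is the first claim.

For the second, let $l$ be the linearization of $h$ at $\bar y$. The point $v^+$ maximizes over $\mathcal Y$ the $\nu$-strongly concave function

$$Q(z)=\theta l(z)-\frac\nu2\big[\theta\|z-\bar y\|^2+(1-\theta)\|z-v\|^2\big].$$

We have $y^+-\bar y=\theta\big(v^+-(1-\theta)v-\theta\bar y\big)$. Smoothness and convexity of the squared norm therefore give

$$h(y^+)\ge l(y^+)-\frac\gamma2\|y^+-\bar y\|^2\ge(1-\theta)h(y)+Q(v^+).$$

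For every $z\in\mathcal Y$, we have $Q(v^+)\ge Q(z)+\frac\nu2\|z-v^+\|^2$ and $Q(z)\ge\theta h(z)-(1-\theta)\frac\nu2\|z-v\|^2$. Hence

$$h(z)-h(y^+)+\frac\nu2\|z-v^+\|^2\le(1-\theta)E.$$

Maximize over $z$ and use $\sqrt{1-\theta}\le1-\theta/2$.

(b) Combine the inequalities $h(y^*)-h(y)\le E$, $\ h(p)-h(y)\ge\frac\gamma2\|p-y\|^2$ and $h(y^*)-h(p)\ge\nu\|p-y^*\|^2$.

(c) Let $\hat z$ attain $E$. The expression being maximized is at most $E-\frac\nu2\|z-\hat z\|^2$. It is nonnegative at $z=y$, so $\|y-\hat z\|\le\omega/\nu$. The maximum for $\tilde h$ is therefore at most

$$\max_z\Big\{E-\frac\nu2\|z-\hat z\|^2+a\|z-\hat z\|+\frac{a\omega}\nu\Big\}\le\frac{(\omega+a)^2}{2\nu}.\qquad\blacksquare$$

Next we show that a trial with suitable parameters is never abandoned. Denote

$$\ell=\max\Big\{L_{12},\ \beta_0,\ \sqrt{\bar\mu(L_{22}+\bar\mu)}\Big\}.$$

**Lemma 2.** *Suppose that Assumption 1 holds. Consider a trial in which $h(x,\cdot)$ is $2\nu$-strongly concave and*

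$$cD\le\frac\varepsilon4,\qquad\gamma\ge L_{22}+c,\qquad\frac\nu\theta\le\ell,\qquad\beta\ge L_{11}+\frac{12\ell^2}{\nu\theta}.\tag{3}$$

*Then (T) holds at every iteration $k\ge k_0$ of this trial.*

*Proof.* Put $a=\ell\delta$, $\ \omega_k=\omega_{h(x_k,\cdot)}(y_k,v_k)$ and $\bar\omega=2a/\theta$. By (3),

$$\beta_0\varepsilon/\beta\le\bar\omega\le\theta\varepsilon/12.$$

Lemma 1(a) and the choice of $k_0$ give $\omega_{k_0}\le\bar\omega$. By (2) and Lemma 1(a),(c), we have $\omega_{k+1}\le(1-\theta/2)(\omega_k+a)$. Hence $\omega_k\le\bar\omega$ for all $k\ge k_0$. Lemma 1(b) now yields

$$\|r_k\|\le cD+2\gamma\|p_k-y_k\|\le\varepsilon/4+2\bar\omega/\theta\le\varepsilon/2.$$

Suppose that a descent step is taken, so that $\|g_k\|>\beta\delta$. The projection inequality gives $\langle\nabla_xf(x_k,p_k),g_k\rangle\ge\|g_k\|^2$. By (A1),

$$f(x_{k+1},p_k)-f(x_k,p_k)\le-\beta\delta^2/2.$$

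Let $\Psi(x)=\max_{y\in\mathcal Y}h(x,y)$, and let $y^*$ and $z$ attain this maximum at $x_k$ and $x_{k+1}$, respectively. By (2), strong concavity and Lemma 1(b),

$$\begin{aligned}\Psi(x_{k+1})&\le h(x_k,z)-\frac{\beta\delta^2}2+a\|z-p_k\|\\&\le\Psi(x_k)-\frac{\beta\delta^2}2-\nu\|z-y^*\|^2+a\|z-y^*\|+\frac{a\bar\omega}\nu\\&\le\Psi(x_k)-\frac{\beta\delta^2}2+\frac{3a^2}{\nu\theta}\ \le\ \Psi(x_k)-\frac{\varepsilon^2}{16\beta}.\end{aligned}$$

Finally, $f(x_k,p_k)\le\Psi(x_k)+cD^2/2$ and $\Psi(x_{k_0})\le f(x_{k_0},p_{k_0})+\bar\omega^2/(2\nu)$. Since $c\in\{0,2\nu\}$ and $cD\le\varepsilon/4$, the two error terms sum to at most $\varepsilon^2/\nu$. This proves (T). ∎

We can now bound the total cost, including abandoned trials.

**Theorem 1.** *Suppose that Assumption 1 holds, and let*

$$\mathcal L=L_{11}+\frac{\ell^2}{\bar\mu}\sqrt{1+\frac{L_{22}}{\bar\mu}}.$$

*The output of Algorithm 1 is $\varepsilon$-stationary for every $\gamma_0>0$. The number of evaluations of $f$, $\nabla f$ and the projections is*

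$$\mathcal O\big(\mathcal L\Delta\varepsilon^{-2}\big)+\tilde{\mathcal O}\big(\mathcal L^2/\beta_0^2\big).$$

*Proof.* By (R1), $r_k$ is a residual of $f(x_k,\cdot)$ at $p_k$. Stationarity of the output follows from (R2) and $\beta\ge\beta_0$.

We next exhibit a listed tuple that satisfies Lemma 2. Choose $\nu\in\beta_02^{\mathbb Z}$ with $\bar\mu/16<\nu\le\bar\mu/8$. Take $c=0$ if $\bar\mu=\mu$, and $c=2\nu$ otherwise. Let $\theta$ be the largest power of $1/2$ with $\nu/\theta^2\ge L_{22}+2\nu$. Then

$$\nu^2/\theta^2\le4\nu(L_{22}+2\nu)\le\ell^2.$$

Let $\beta^*=2^{t^*}\beta_0$ be the smallest value satisfying the last condition in (3). Since $\ell^2/(\nu\theta)\ge\ell\ge\max\{\beta_0,\nu\}$, we have $t^*\ge0$, $\nu\le\beta^*$ and $\beta^*=\mathcal O(\mathcal L)$. The tuple is listed, because

$$2^{i+j}=\frac{\beta^*}{\nu\theta}\le\Big(\frac{\beta^*}\ell\Big)^2\le4^{t^*}.$$

By Lemma 2, the algorithm never goes beyond this tuple. So there are $\mathcal O((1+t^*)^3)$ trials.

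Consider any trial that passes (T) $m\ge1$ times. By (T) and (R3), it changes $\Phi(\hat x)$ by at most

$$\frac{\varepsilon^2}\nu+\frac{\varepsilon^2}{2\bar\mu}-\frac{(m-1)\varepsilon^2}{16\beta^*}.$$

In particular, every trial is finite. A trial that never passes (T) leaves $\hat x$ unchanged. Both $1/\nu$ and $1/\bar\mu$ are at most $2^{t^*}/\beta_0$. Summing over the trials bounds the number of passed tests by $16\beta^*\Delta\varepsilon^{-2}+\tilde{\mathcal O}(4^{t^*})$.

Each trial has at most $k_0+1=\tilde{\mathcal O}(4^{t^*})$ further iterations, and each iteration uses $\mathcal O(1)$ evaluations. ∎

**Remark 1.** Suppose that $L_{11},L_{12},L_{22},\beta_0$ and $\bar\mu$ are at most $L$. Then the leading term is $L(L/\bar\mu)^{3/2}\Delta\varepsilon^{-2}$. If also $L_{22}=\mathcal O(\varepsilon/D)$, as for linear problems, it is at most of order $L^2D\Delta\varepsilon^{-3}$. In each case the additive term has lower order as $\varepsilon\to0$.

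## 3 A matching lower bound

In this section an algorithm may be randomized and knows $\mathcal X$ and $\mathcal Y$. It queries feasible points and outputs a feasible pair. The oracle may be any *local* oracle, meaning that its answer depends only on the restriction of $f$ to an arbitrarily small neighborhood of the query. This covers values, gradients and mixed second derivatives.

We use several known devices: zero-chains [11], dual chains inserted in a primal chain [5, 6], paths whose two ends are large groups of nodes [13], and flat regions that hide variables from randomized algorithms [11, 12].

Two difficulties call for new ideas. First, on the scale needed here, the tolerance for $\nabla_yf$ is so large that an algorithm may leave many dual chains unsolved. We therefore make each unsolved chain switch on a new primal gradient. Cancelling this gradient starts another dual chain, and the process continues until some chain is solved.

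Second, $\mathcal Y$ has room for only a limited number of chains. We therefore let the primal variables share a fixed mass, which leaves each block of chains once that block is finished.

### 3.1 The hard instance

Fix positive integers $n,K,B$, and set

$$R=\sqrt K,\qquad T=BKn,\qquad A=2^{13},\qquad S=2^{16}K.$$

**Variables.** A *cell* is a pair $i=(t,j)$ with $1\le t\le BK$ and $0\le j\le T$. The cells with the same $t$ form a *stage*, whose *leader* is $(t,0)$. Stages $(b-1)K+1,\dots,bK$ form *block* $b$.

Each cell has a scalar primal variable $x_i$ and a dual vector $y_i\in\mathbb R^{3n}$. Each block has one more primal scalar $s_b$, called its *gate*. We call all these variables *active*, and we put $s_0=S$.

**Feasible sets.** Let $W$ be a large integer. The vector $x$ is indexed by the non-root nodes of the complete $W$-ary tree of depth $B$. With the convention $x_{\rm root}=S$, let

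$$\mathcal X_0=\Big\{x\ge0:\sum_{\alpha'\text{ child of }\alpha}x_{\alpha'}\le x_\alpha\ \text{ for all nodes }\alpha\Big\},\qquad \mathcal Y_0=\big\{y\in[0,n^{-1/2}]^W:\|y\|\le400R\big\}.$$

The active scalar variables are placed by an injection $\iota$ into $\{1,\dots,W\}$. A dual variable occupies the coordinate given by its label. The gate and the cells of block $b$ occupy the children of gate $b-1$ given by their labels, where gate $0$ is the root. No cell is an ancestor of another, so $\sum_ix_i\le S$ on $\mathcal X_0$.

**Building blocks.** Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,1]$, $\phi=1$ on $[2,\infty)$ and $0\le\phi'\le2$. Define

$$q_a(u)=\int_0^u\phi(s/a)\,ds,\qquad q_a(u,\vartheta)=q_a(u)+\vartheta\,(u-q_a(u)).$$

For $\vartheta\in[0,1]$, the function $q_a(\cdot,\vartheta)$ is convex with slope in $[0,1]$. The slope equals $1$ if $\vartheta=1$ or $u\ge2a$. For $u\ge0$,

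$$0\le u-q_a(u)\le2a,\qquad q_a(u)\ge\tfrac a4\,\phi(u/a)^2.\tag{4}$$

The second inequality follows from $(\phi^2)'\le4\phi$.

Split $v\in\mathbb R^{3n}$ into a *head*, a *middle* and a *tail* of $n$ coordinates each. Let $w(v)$ and $z(v)$ be $n^{-1/2}$ times the sums of the head and of the tail. Both are linear forms of norm one, with values in $[0,1]$ at feasible points. Write $w_i=w(y_i)$, $z_i=z(y_i)$ and $\mathbf e=n^{-1/2}(1,\dots,1)$.

With $\eta_1=n^{-3/2}/16$, define

$$\zeta(v)=\Big(w(v)-\tfrac14,\ \ z(v)-\tfrac1{16},\ \ \big(48n(v_l-v_{l+1}-\eta_1)\big)_{l<3n}\Big),\qquad P(v)=\tfrac12\big(\|\zeta(v)_+\|-2\big)_+^2.$$

Define also the two *triggers*

$$\sigma(v)=\phi(4w(v)-1)\big(1-\phi(8z(v))\big),\qquad\tau_t=\phi\Big(2\sum_{j=0}^T\phi(16z_{t,j})\Big).$$

Thus $\sigma=1$ if $w\ge3/4$ and $z\le1/8$, while $\tau_t=1$ if some $z_{t,j}\ge1/8$.

**Objective.** The absolute constants $\eta\le1/2$ and $\Lambda\ge2$ are chosen in Lemma 3. For a cell $i=(t,j)$ of block $b$, let

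$$\psi_i=\begin{cases}q_A\big(x_i,\sigma(y_{t,j-1})\big),&j\ge1,\\ q_\eta(x_i+s_{b-1})-q_\eta(s_{b-1}),&i\text{ is the first leader of block }b,\\ q_\eta(x_i,\tau_{t-1}),&i\text{ is any other leader}.\end{cases}$$

At feasible points, $\max\{0,x_i-2A\}\le\psi_i\le x_i$. Finally, set

$$H=-\sum_i\big[(1-w_i)\psi_i+\Lambda P(y_i)\big]-\sum_{b=1}^B\big[q_\eta(s_b,\tau_{bK})+q_\eta(s_b)\big],$$

$$F(x,y)=H(x,y)+\tfrac1{32}\langle\mathbf 1,x\rangle-\tfrac12\|y\|^2.$$

The last two terms involve all coordinates and do not depend on $\iota$.

### 3.2 Complexity analysis

We first verify the curvature bounds.

**Lemma 3.** *There are absolute constants $\eta$, $\Lambda$ and $C_1\ge1$ such that the following hold on $\mathcal X_0\times\mathcal Y_0$.*

*(a) $P$ and $\sigma$ vanish at $0$ and at $\mathbf e$, and $P\ge2$ wherever $\sigma>0$. The function $\Lambda P+a\sigma$ is convex for $0\le a\le2A$. Moreover, $2\eta\|\nabla\tau_t\|\le1/2$.*

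*(b) $F(x,\cdot)$ is $\frac12$-strongly concave with $C_1n^2$-Lipschitz gradient.*

*(c) $F(\cdot,y)$ is concave with $C_1$-Lipschitz gradient, and $\|\nabla^2_{xy}F\|\le C_1$.*

*(d) $\max_yF(0,y)-\min_x\max_yF(x,y)\le3BS$.*

*Proof.* (a) The values at $0$ and $\mathbf e$ follow from the definitions. The function $P$ is half the squared distance from $\zeta(v)$ to a convex set, namely the nonpositive orthant enlarged by a ball of radius $2$. So $P$ is convex with $\mathcal O(n^2)$-Lipschitz gradient. Its Hessian is understood almost everywhere.

The support of $\sigma$ lies in $\Sigma=\{w\ge1/2,\ z\le1/4\}$. Write $N=\|\zeta(v)_+\|$. On $\Sigma$, the Cauchy–Schwarz inequality gives

$$\frac14\le n^{-1/2}\sum_{l=1}^n(v_l-v_{l+2n})\le\sqrt n\Big(2n\eta_1+\frac{\sqrt{2n}\,N}{48n}\Big)=\frac18+\frac{\sqrt2\,N}{48}.$$

Hence $N>4$ and $P\ge2$ on $\Sigma$.

For $N>4$, the difference $P-N^2/4$ is a convex nondecreasing function of the convex function $N$. Also, $N^2$ is a sum of convex terms. Keeping its first two terms, we obtain on $\Sigma$

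$$\nabla^2P(v)[u,u]\ge\tfrac12w(u)^2+\tfrac12z(u)^2\,\mathbf 1_{\{z(v)>1/16\}}.$$

Where $z(v)<1/8$, the function $\sigma$ does not depend on $z$. So there is an absolute constant $C_0$ such that, almost everywhere,

$$\langle\nabla\sigma,u\rangle^2+\big|\nabla^2\sigma[u,u]\big|\le C_0\nabla^2P[u,u].\tag{5}$$

Take $\Lambda=\max\{2,16A^2C_0\}$. The convexity claim follows from (5).

Since $\phi\ge0$, we have $\phi'^2\le2\|\phi''\|_\infty\phi$. The derivatives of $\tau_t$ vanish unless $\sum_j\phi(16z_{t,j})\le1$. Hence the gradient and Hessian of $\tau_t$ are bounded by absolute constants. The last claim holds for small $\eta$.

(b) Consider a direction $u$ in the dual space. Let $i$ be a non-leader, with predecessor $i'$ in its stage. The part of $-(1-w_i)\psi_i$ that is not affine in $y$ is $-a(1-w_i)\sigma(y_{i'})$, where $0\le a\le2A$ by (4). By (5), its second derivative is bounded in absolute value by

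$$\tfrac14\|u_i\|^2+4a^2\langle\nabla\sigma,u_{i'}\rangle^2+a\big|\nabla^2\sigma[u_{i'},u_{i'}]\big|\le\tfrac14\|u_i\|^2+\Lambda\nabla^2P(y_{i'})[u_{i'},u_{i'}].$$

Each $\tau_t$ occurs in exactly one term, with a coefficient at most $2\eta$, and different stages have disjoint variables. These terms contribute $\mathcal O(\eta)\|u\|^2$ in total, which is at most $\frac14\|u\|^2$ for small $\eta$. Summing gives

$$-\mathcal O(n^2)\|u\|^2\le\nabla^2_{yy}F[u,u]\le-\tfrac12\|u\|^2.$$

(c) For $b\ge2$, combine the first leader of block $b$ with the term $-q_\eta(s_{b-1})$. Their sum is

$$-(1-w_i)\,q_\eta(x_i+s_{b-1})-w_i\,q_\eta(s_{b-1}),\tag{6}$$

which is concave in $x$. All other terms are concave in $x$ as they stand. Their second derivatives are bounded, and each primal variable occurs in at most three terms.

The map $y\mapsto\big((w_i)_i,(\sigma(y_i))_i,(\tau_t)_t\big)$ is $\mathcal O(1)$-Lipschitz. Each coordinate of $\nabla_xF$ depends on at most two of its entries, with bounded derivatives. Each entry affects at most two coordinates. This bounds $\nabla^2_{xy}F$.

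(d) We have $F(0,y)\le0$ and $F(x,0)\ge-\sum_ix_i-2\sum_bs_b\ge-3BS$. ∎

The next lemma is the key step. It tolerates a dual residual as large as $R$.

**Lemma 4.** *Let $(x,y)\in\mathcal X_0\times\mathcal Y_0$ satisfy $s_B<2\eta$ and $w_{t,T}\le1/2$ for all $t$. Then the following cannot both hold.*

*(i) $F(x,\cdot)$ has a residual $r$ at $y$ with $\|r\|\le R$.*

*(ii) For some $e$ with $\|e\|<1/32$, the linear function $\langle\nabla_xF(x,y)-e,\cdot\rangle$ has a minimizer $x^+$ over $\mathcal X_0$ with $\|x^+-x\|\le R$.*

*Proof.* Suppose that both hold. Let $g=\nabla_xH(x,y)$. For a cell,

$$g_i=-(1-w_i)\psi_i',\qquad\text{where }\psi_i'=\partial\psi_i/\partial x_i\in[0,1].$$

By (6), the entry of $g$ at a gate $s_b$ equals $-2$ if $s_b\ge2\eta$, and is at most $-1$ if $\tau_{bK}=1$. At inactive nodes $g$ vanishes.

From now on, let $b$ be the first index with $s_b<2\eta$. Let $I$ be the set of cells of block $b$ with $g_i\le-1/8$.

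*Step 1: some cell of block $b$, or its gate, has $g\le-1/4$.*

Suppose that no cell of the block does. Call a cell *driven* if $\psi_i'=1$. Every driven cell of the block then has $w_i>3/4$. The first leader is driven, because $s_{b-1}\ge2\eta$.

Suppose that the leader of stage $t$ is driven. If $z_{t,j}<1/8$ for all $j$, then each driven cell has $\sigma=1$ and drives the next one. This gives $w_{t,T}>3/4$, contrary to the hypothesis. So $\tau_t=1$, which drives the next leader of the block. By induction $\tau_{bK}=1$, and the gate has $g\le-1$.

*Step 2: the whole mass of $x^+$ lies in $I$ or passes through gate $b$.*

Put $\tilde g=\nabla_xF(x,y)-e$. Then $g<\tilde g<g+1/16$ in every coordinate. For each node $\alpha$, including the root, let

$$m_\alpha=x^+_\alpha-\sum_{\alpha'\text{ child of }\alpha}x^+_{\alpha'}.$$

These numbers are nonnegative and sum to $S$. Every family with these two properties corresponds to a point of $\mathcal X_0$. The linear objective equals $\sum_\alpha m_\alpha\pi_\alpha$, where the *price* $\pi_\alpha$ is the sum of $\tilde g$ along the path from the root to $\alpha$. So $m$ is supported on the cheapest nodes.

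Subtract a constant so that gate $b-1$ has price zero.

- An inactive non-root node is more expensive than its parent.
- The gates before gate $b-1$ have price greater than $31/16$. The cells of earlier blocks therefore have positive price.
- By Step 1, the smallest price is less than $-3/16$.

Thus every cheapest node lies in $I$ or in the subtree rooted at gate $b$. Consequently

$$S\le s_b^++\sum_{i\in I}x_i^+\le1+\sum_{i\in I}x_i+R\sqrt{|I|+1}.\tag{7}$$

*Step 3: an inequality for each cell.*

By (i), $y$ maximizes $F(x,\cdot)-\langle r,\cdot\rangle$ over $\mathcal Y_0$. The triggers are nonnegative and vanish at the origin. Comparing $y$ with $0$ gives

$$-R\|y\|\le F(x,y)-F(x,0)\le\sum_iw_i\psi_i-\tfrac12\|y\|^2\le S-\tfrac12\|y\|^2.$$

Hence $\|y\|\le R+\sqrt{R^2+2S}<400R$. The ball constraint is inactive, so moving a single vector $y_i$ toward $\mathbf e$ is a feasible direction.

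As a function of $y_i$ alone, $F$ equals, up to a constant,

$$\psi_i\,w(y_i)-(\Lambda P+a\sigma)(y_i)-a'\tau_t-\tfrac12\|y_i\|^2,\qquad 0\le a\le2A,\quad 0\le a'\le2\eta.$$

By Lemma 3(a), $\langle\nabla(\Lambda P+a\sigma)(y_i),y_i-\mathbf e\rangle\ge\Lambda P(y_i)$. Also $\|\mathbf e-y_i\|\le\sqrt3$ and $\langle y_i,\mathbf e-y_i\rangle\le3/4$. The optimality condition in the direction $\mathbf e-y_i$ therefore gives

$$(1-w_i)\psi_i+\Lambda P(y_i)\le\tfrac34+\sqrt3\big(\tfrac12+\|r_i\|\big)\le2+2\|r_i\|,\tag{8}$$

where $r_i$ is the part of $r$ that belongs to $y_i$.

*Step 4: the cells of $I$ cannot hold this mass.*

Call a cell *heavy* if $\|r_i\|\ge1$. There are at most $R^2=K$ heavy cells. For $i\in I$, both $1-w_i$ and $\psi_i'$ are at least $1/8$. So (8) gives

$$\psi_i\le16+16\|r_i\|.\tag{9}$$

Let $i\in I$ be a non-leader with predecessor $i'$.

- If $\sigma(y_{i'})>0$, then $\Lambda P(y_{i'})\ge4$. By (8), $i'$ is heavy.
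- If $\sigma(y_{i'})=0$, then $\phi(x_i/A)=\psi_i'\ge1/8$. By (4), $\psi_i\ge A/256=32$. By (9), $i$ is heavy.

The block has $K$ leaders, so $|I|\le3K$. Using $x_i\le\psi_i+2A$, (9) and the Cauchy–Schwarz inequality, we get

$$\sum_{i\in I}x_i\le3K(2A+16)+16\sqrt{3K}\,R\le(6A+76)K.$$

Now (7) gives $S\le(6A+79)K<2^{16}K=S$, a contradiction. ∎

We next describe how quickly the active variables can be discovered. Assign *levels* to them as follows.

- The variable $x_{t,j}$ and the head of $y_{t,j}$ have level $1+(t-1)n+j$.
- The $l$-th middle coordinate of $y_{t,j}$ has level $1+(t-1)n+j+l$.
- The tail of $y_{t,j}$ has level $1+tn+j$.
- The gate $s_b$ has level $1+bKn$.

Call a variable *small* if its absolute value is less than $\eta_0=\frac12\min\{\eta,\eta_1\}$. Let $F_k$ be obtained from $F$ by replacing with zero, inside $H$ only, all variables of level greater than $k$.

**Lemma 5.** *Let $k\ge1$. Then $F=F_k$ on the open set where all active variables of level at least $k$ are small. Moreover, $F_k$ depends on $\iota$ only through the labels of level at most $k$.*

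*Proof.* The open set is convex and is preserved when variables are replaced by zero. So it suffices to show that, on this set, the partial derivative of $H$ in each variable of level $k'>k$ vanishes. All variables of level at least $k'-1$ are small. A small head has $w<1/16$, and a small tail has $z<1/16$.

If $x_i$ and the head of $y_i$ have level $k'$, then all inputs of $\psi_i$ are small. So $\psi_i$ and $\sigma(y_i)$ vanish nearby. The first leader of block 1 causes no exception, since it has level $1$.

If a gate has level $k'$, the terms containing it vanish nearby for the same reason. If a tail has level $k'$, then $\sigma$ and $\tau_t$ are locally independent of it. Finally, every entry of $\zeta$ that contains a variable of level $k'$ is negative, so $P$ is locally independent of that variable.

For the last claim, the position of a variable depends only on its own label and on the labels of the gates above it. Those gates have no higher level. ∎

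We are now ready to prove the lower bound.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mu\ge0$, $\rho\in(0,\infty]$ and $L_{12},L_{22},D,\Delta,\varepsilon>0$ satisfy*

$$\min\{\rho,L_{12},L_{22}\}\ge C\bar\mu,\qquad\Delta\ge C\varepsilon^2/\bar\mu.$$

*Let $\beta_0\ge L_{12}$ and $\gamma_0\ge\max\{L_{12},L_{22}\}$. Then there are sets $\mathcal X,\mathcal Y$ such that, for every randomized algorithm making at most*

$$\frac1C\,\min\Big\{\rho,\frac{L_{12}^2}{\bar\mu}\Big\}\sqrt{\frac{L_{22}}{\bar\mu}}\ \frac\Delta{\varepsilon^2}$$

*calls to a local oracle, there is a function $f$ for which:*

1. *Assumption 1 holds with $L_{11}=0$ and $x^{\rm in}=0$;*
2. *$\nabla_xf(\cdot,y)$ is $\rho$-Lipschitz;*
3. *with probability at least $1/2$, the output is not $\varepsilon$-stationary.*

*Proof.* Put $\nu=10^5\bar\mu$ and $\hat\varepsilon=100\varepsilon$, and choose

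$$n=\Big\lfloor\sqrt{\frac{L_{22}}{C_1\nu}}\Big\rfloor,\qquad K=\Big\lfloor\min\Big\{\frac\rho{C_1\nu},\frac{L_{12}^2}{C_1^2\nu^2}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac{\nu\Delta}{3\cdot2^{16}\hat\varepsilon^2}\Big\rfloor.$$

For large $C$ these integers are positive, and $T=BKn$ is at least the stated number of calls. With $\lambda=\hat\varepsilon/(K\nu)$, define

$$f(x,y)=\hat\varepsilon\lambda\,F\Big(\frac x\lambda,\frac y{R\lambda}\Big),\qquad\mathcal X=\lambda\mathcal X_0,\qquad\mathcal Y=R\lambda\mathcal Y_0.$$

This scaling multiplies the $xx$, $xy$ and $yy$ blocks of the Hessian by $K\nu$, $R\nu$ and $\nu$, respectively. The diameter of $\mathcal Y$ is at most $800\hat\varepsilon/\nu\le D$. The initial gap is at most $3BS\hat\varepsilon\lambda\le\Delta$. So claims 1 and 2 follow from Lemma 3, for every $\iota$.

*Hiding the variables.* Choose $\iota$ uniformly at random and fix the random seed of the algorithm. We may assume that it makes exactly $T$ queries, and we regard the output as query $T+1$. Work in the unscaled variables.

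Consider the simulated run in which query $k$ is answered using $F_k$. By Lemma 5, query $k$ of this run depends only on the labels of level less than $k$. A feasible point has at most

$$Q=BS/\eta_0+(400R/\eta_0)^2$$

coordinates that are not small. Let $N_0$ be the number of active variables. Neither $Q$ nor $N_0$ depends on $W$.

Given the labels of level less than $k$, each remaining label is uniform on at least $W-N_0$ values. So a given variable of level at least $k$ fails to be small at query $k$ with probability at most $Q/(W-N_0)$. Choose $W>N_0$ so large that

$$(T+1)N_0Q/(W-N_0)\le1/2.$$

Then, with probability at least $1/2$, for every $k\le T+1$ all variables of level at least $k$ are small at query $k$.

On this event the simulated run is the true run, by Lemma 5. The gate $s_B$ and the heads of all $y_{t,T}$ have level at least $T+1$. So the output satisfies

$$s_B<2\eta,\qquad w_{t,T}<1/16\quad\text{for all }t.\tag{10}$$

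By averaging over the seed, some fixed $\iota$ gives (10) with probability at least $1/2$.

*Excluding stationarity.* Suppose that an output $(x,y)$ satisfies (10) after unscaling and is $\varepsilon$-stationary. Let

$$x^+=\mathcal P_{\mathcal X}\big(x-\nabla_xf(x,y)/\beta_0\big),\qquad p=\mathcal P_{\mathcal Y}\big(y+\nabla_yf(x,y)/\gamma_0\big).$$

Then $\|x^+-x\|\le\varepsilon/\beta_0$ and $\|p-y\|\le\varepsilon/\gamma_0$. By (R1), $f(x,\cdot)$ has a residual at $p$ of norm at most $2\varepsilon$. Moreover, $x^+$ minimizes $\langle\nabla_xf(x,p)-e,\cdot\rangle$ over $\mathcal X$, where

$$e=\beta_0(x-x^+)+\nabla_xf(x,p)-\nabla_xf(x,y),\qquad\|e\|\le2\varepsilon.$$

Since $\beta_0,\gamma_0\ge R\nu$, in the unscaled variables these bounds become

$$\|x^+-x\|\le\frac R{100},\qquad\|p-y\|\le\frac1{100},\qquad\|r\|\le\frac R{50},\qquad\|e\|\le\frac1{50}.$$

Together with (10), they contradict Lemma 4 at the pair $(x,p)$. ∎

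Combining the two theorems with a known upper bound gives the full dependence on the negative curvature. When (A1) holds with $L_{11}\le\rho$, a Lipschitz bound $\rho$ on $\nabla_xf(\cdot,y)$ restricts only the lower curvature.

**Corollary 1.** *Let $L_{11}=L_{12}=L_{22}=\beta_0=\gamma_0=L$ and $\bar\kappa=L/\bar\mu$. Suppose that $\bar\kappa\ge C$ and $\Delta\ge C\varepsilon^2/\bar\mu$. Consider the problems satisfying Assumption 1 for which $\nabla_xf(\cdot,y)$ is $\rho$-Lipschitz, where $L\le\rho\le\infty$. Up to the additive initialization terms in the upper bounds, their deterministic and randomized complexities are both*

$$\Theta\Big(\min\{\rho,L\bar\kappa\}\,\sqrt{\bar\kappa}\ \frac\Delta{\varepsilon^2}\Big).$$

*Proof.* Theorem 2 gives the lower bound. Theorem 1 gives the upper bound when $\rho\ge L\bar\kappa$.

For smaller $\rho$ we use [9, Theorem 3.1(iii)]. It concerns a function with $L'$-Lipschitz gradient that is $\mu'$-strongly concave in $y$ and has initial gap at most $\Delta'$. It states that a pair with joint normal-cone residual at most $\varepsilon'$ can be found deterministically with

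$$\mathcal O\Big(1+\sqrt{L'/\mu'}\,\big[\log(2+L'D^2/\Delta')+L'\Delta'/\varepsilon'^2\big]\Big)$$

gradient calls.

Let $s=\sqrt{L/\rho}$. Take $c=0$ if $\bar\mu=\mu$, and $c=\bar\mu/2$ otherwise. Apply the cited result to $f(su,y)-\frac c2\|y-y^{\rm in}\|^2$ on $s^{-1}\mathcal X\times\mathcal Y$, with

$$L'=\mathcal O(L),\qquad\mu'=\bar\mu/2,\qquad\Delta'=2\Delta,\qquad\varepsilon'=s\varepsilon/2.$$

The resulting residual for $f$ is at most $\varepsilon/2+cD\le\varepsilon$. The leading cost is $\mathcal O(\rho\sqrt{\bar\kappa}\,\Delta\varepsilon^{-2})$. ∎

**Remark 2.** Taking $\rho=\infty$ gives the first two rows of Table 1. In the concave case, the hard instances have negative curvature of order $L^2D/\varepsilon$, and Corollary 1 shows that this much is necessary. The descent test of [1] passes at every step on these instances. Theorem 2 also applies to the normal-cone criterion of [8–10], which is stronger than Definition 1.

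## 4 Nonconvex-linear minimax problems

The triggers in Section 3 make $\nabla_xf$ a nonlinear function of $y$. We now show that this is essential. Suppose that

$$\nabla_xf(x,y)=\nabla_xf(x,y^{\rm in})+J(x)^\top(y-y^{\rm in})\tag{11}$$

for some matrix $J(x)$. This holds for nonconvex-linear problems, and it is preserved when a function of $x$ alone or of $y$ alone is added. The method below is the prox-linear method with an accelerated dual solver [15]. We only need to observe that it works without a bound on the lower curvature.

**Theorem 3.** *Suppose that Assumption 1 and (11) hold with known constants, and that $L_{11},L_{12},L_{22},\beta_0,\bar\mu\le L$. Put $\bar\kappa=L/\bar\mu$. Then an $\varepsilon$-stationary pair can be found with*

$$\tilde{\mathcal O}\big(\sqrt{\bar\kappa}\,(L\Delta\varepsilon^{-2}+\bar\kappa)\big)$$

*gradient calls and products $J(x)u$.*

*Proof.* Let $\nu=\bar\mu/8$. Take $c=0$ if $\bar\mu=\mu$, and $c=2\nu$ otherwise. Put $h=f-\frac c2\|y-y^{\rm in}\|^2$ and $\Psi(x)=\max_yh(x,y)$. At the current point $x$, define

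$$m(u,y)=h(x,y)+\langle\nabla_xf(x,y),u-x\rangle+L\|u-x\|^2,\qquad d(y)=\min_{u\in\mathcal X}m(u,y).$$

The minimizer is $u(y)=\mathcal P_{\mathcal X}(x-\nabla_xf(x,y)/(2L))$. By (11), both $m(u,\cdot)$ and $d$ are $2\nu$-strongly concave. Since $\|J(x)\|\le L$, the gradient

$$\nabla d(y)=\nabla_yh(x,y)+J(x)(u(y)-x)$$

is $2L$-Lipschitz. By Lemma 1 and (R1), $\tilde{\mathcal O}(\sqrt{\bar\kappa})$ steps produce a point $p$ at which $d$ has a residual $r$ with $\|r\|\le\frac\varepsilon4\sqrt{\nu/L}$. Let $u=u(p)$.

If $2L\|u-x\|\le\varepsilon/2$, then $f(x,\cdot)$ has a residual at $p$ of norm at most $\|r\|+cD+L\|u-x\|\le3\varepsilon/4$. So $(x,p)$ is $\varepsilon$-stationary.

Otherwise we replace $x$ by $u$. The vector $r$ is also a residual of $m(u,\cdot)$ at $p$, and $d(p)\le\Psi(x)$. By (A1) and (R3),

$$\Psi(u)\le\max_ym(u,y)-\frac L2\|u-x\|^2\le d(p)+\frac{\|r\|^2}{4\nu}-\frac{\varepsilon^2}{32L}\le\Psi(x)-\frac{\varepsilon^2}{64L}.$$

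The initial gap of $\Psi$ is at most $\Delta+cD^2/2$. So there are $\mathcal O(L\Delta\varepsilon^{-2}+\bar\kappa)$ such steps. ∎

**Remark 3.** Let $\mu=0$, and allow Jacobian-vector products, which are covered by Theorem 2. Linear problems then cost $\tilde{\mathcal O}(\varepsilon^{-5/2})$. If instead $L_{22}=C\varepsilon/D$, so that $\nabla_yf(x,\cdot)$ varies by only $\mathcal O(\varepsilon)$ over all of $\mathcal Y$, Theorems 1 and 2 give $\Theta(L^2D\Delta\varepsilon^{-3})$. Thus the exponent $3$, obtained in [1] for linear problems, is optimal for these almost linear ones.

## 5 Conclusions

We determined the leading-order complexity of nonconvex-concave minimax problems in terms of the four constants measured by the PF-AGP line search. It is $\Theta(L^{5/2}D^{3/2}\Delta\varepsilon^{-7/2})$ in the concave setting and $\Theta(L\kappa^{3/2}\Delta\varepsilon^{-2})$ in the strongly concave setting. One completely parameter-free algorithm attains both. A bound on the negative curvature in $x$ is therefore necessary for the faster rates known under Lipschitz gradients, and Corollary 1 gives the exact dependence on that bound.

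The lower bound uses a constrained primal set of very large dimension. We have not determined the complexity when $x$ is unconstrained, or for exactly linear problems when only values and gradients are available.
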